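# Nonsmooth Federated Deep Equilibrium Learning: Damping the Consensus Penalty to Make Client Sampling Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

FeDEQ (Le et al.) trains a shared equilibrium layer and personalized heads by consensus ADMM. Its convergence theorem gives no rate, requires Lipschitz gradients, and requires every client to appear in each window of $T$ rounds. We introduce FeDEQ-D, a variant with a damped consensus penalty, which permits variance reduction across clients even when the losses are only locally Lipschitz. If $s$ of the $n$ clients are sampled per round, FeDEQ-D finds a $(\delta,\epsilon)$-KKT point of the consensus problem in $O((1+\sqrt n/s)\,\delta^{-1}\epsilon^{-3/2})$ rounds for small $\epsilon$, in any dimension. Thus $\sqrt n$ clients per round are as good as all $n$. We prove a matching lower bound for randomized algorithms, even when the server chooses clients adaptively. Under the window assumption alone, the optimal factor is $T$, which equals $n/s$ for a cyclic order.

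## 1 Introduction

In partially personalized federated learning (FL), clients share a representation $\theta$ and keep private heads $w_i$. Le et al. [1] use a deep equilibrium layer as the representation and train it with ADMM. Their main result (Theorems 4.5–4.6) assumes $L$-smooth losses that are bounded below, a penalty $\rho>6L$, and participation of every client in every $T$ rounds. It concludes that limit points are stationary.

This result has three limitations. (1) *Smoothness* excludes ReLU layers, for which [1] reports convergence only empirically. (2) The *window assumption* fails under the uniform sampling used in its experiments. (3) There is *no rate*, so the cost of partial participation is not quantified. The first two are hard to remove together, because variance reduction across clients normally relies on gradients changing slowly.

We therefore ask: *how many rounds does the consensus problem require when the losses are nonsmooth and clients are sampled?* Let $G$ be a Lipschitz bound, let $\Delta$ be the initial gap, and write
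$$R_0=\Delta\sqrt G\,\delta^{-1}\epsilon^{-3/2}.$$
Our contributions are the following.

- We design FeDEQ-D, which penalizes changes in each client's disagreement with the server since its last report. This damping pays for the sampling variance, with no convexity or smoothness of the losses.
- If each client is sampled with probability at least $q$, without positive correlations, then $O((1+\frac{1}{q\sqrt n})R_0)$ rounds suffice for $\epsilon\le G/n$. Under the window assumption, $O(TR_0)$ rounds suffice (Theorem 4.6).
- With restarts, all limit points are KKT points. This recovers the conclusion of [1] under weaker hypotheses and adds an equation missing there (Theorem 4.7).
- For small $\epsilon$, both round bounds are optimal up to absolute constants. Adaptive client selection cannot beat uniform sampling, whereas a cyclic order can lose a factor $\sqrt n$ (Theorem 5.3).

## 2 Related Work

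**Federated ADMM.** The analysis in [1] follows Hong, Luo and Razaviyayn [2]. Rates under partial participation are known for smooth client losses [3, 4]. FedAPM [5] treats partial personalization through the Kurdyka–Łojasiewicz property. For nonsmooth problems, Lin et al. [6] obtain $O(\epsilon^{-2})$ ADMM iterations under prox-regularity and a subtransversality condition. We assume neither.

**Nonsmooth nonconvex optimization.** Zhang et al. [7] gave finite-time guarantees for Goldstein stationarity [8]. Cutkosky, Mehta and Orabona [9] obtained the optimal stochastic complexity $O(\Delta G^2\delta^{-1}\epsilon^{-3})$; see [10] for recent single-machine lower bounds. The distributed versions [11, 12, 13] are the closest earlier work, and [12] includes client sampling. The best dimension-free round bound we know from this literature has order $\delta^{-1}\epsilon^{-3}$.

Those papers seek Goldstein stationarity of the *averaged* loss. Without heads, that criterion implies our KKT criterion, but the converse fails. We improve the bound they give for the KKT criterion and make no claim about the stronger one.

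**Techniques.** Our local solver combines the online-to-nonconvex conversion of [9] with Lan's gradient sliding [14]. The server's estimator is that of SAGA [15]. The damping is inspired by the negative momentum of Katyusha [16], whose analysis uses convexity of the losses; here it acts only on the penalty. The factor $1+\sqrt n/s$ is familiar from smooth problems [16, 17], and a $\sqrt n$ gap between random and deterministic access is known for convex sums [18]. Our lower bound uses the chains, convex sub-chains and random rotations of Carmon et al. [19], and splits a chain among machines as in [20].

## 3 Problem Formulation

### 3.1 Federated Equilibrium Learning without Smoothness

Client $i$ has parameters $x_i=(\theta_i,w_i)$, with $\theta_i\in\mathbb R^d$, and a loss $\mathcal L_i$. The problem of [1], divided by $n$, is
$$\min\ \frac1n\sum_{i=1}^n\mathcal L_i(\theta_i,w_i)\qquad\text{s.t.}\quad\theta_i=\theta\ \ \forall i. \tag{1}$$
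Put $\mathcal L(\theta,w)=\frac1n\sum_i\mathcal L_i(\theta,w_i)$. We write $u^\theta$ for the shared block of a client vector $u$, and identify $\lambda\in\mathbb R^d$ with $(\lambda,0)$.

An equilibrium layer maps an input $\chi$ to the solution of $z=\phi(Bz+C\chi+b)$, where $\phi$ is componentwise nonexpansive. Suppose $B$ is projected onto $\{\|B\|_\infty\le\gamma\}$ with $\gamma<1$. The equilibria of two parameter values then satisfy
$$\|z-z'\|_\infty\le(1-\gamma)^{-1}\|(B-B')z'+(C-C')\chi+b-b'\|_\infty .$$
So locally Lipschitz heads and sample losses give locally Lipschitz $\mathcal L_i$, also when $\phi$ is ReLU.

### 3.2 Approximate KKT Points

The Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$. It is compact, convex and upper semicontinuous in $x$ [21]. The Goldstein subdifferential is $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. Define
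$$\mathcal R_\delta(\theta,w,\lambda)=\frac1n\sum_i\operatorname{dist}\big(-\lambda_i,\ \partial_\delta\mathcal L_i(\theta,w_i)\big)+\Big\|\frac1n\sum_i\lambda_i\Big\|. \tag{2}$$
A *$(\delta,\epsilon)$-KKT point* of (1) is a triple with $\mathcal R_\delta\le\epsilon$. For $C^1$ losses, $\mathcal R_0=0$ means
$$\nabla_\theta\mathcal L_i+\lambda_i=0,\qquad\nabla_{w_i}\mathcal L_i=0,\qquad\textstyle\sum_i\lambda_i=0. \tag{3}$$

Theorem 4.6 of [1] omits the last equation, and its algorithm need not satisfy it. Under full participation, that algorithm conserves $\sum_i(\lambda_i-\rho\theta_i)$. For $\mathcal L_i=\frac12(\theta-1)^2$ and zero initialization, the conditions in [1] therefore give $\theta=1/(1+\rho)$, which is not stationary for $\mathcal L$. Obtaining (3) requires changing the algorithm.

### 3.3 Participation

We consider two models.

- **(S) Sampling.** The participating sets $S$ are i.i.d. across rounds and independent of all other randomness. The probabilities $q_i=\Pr(i\in S)$ are known, $q=\min_iq_i>0$, and $\Pr(i,j\in S)\le q_iq_j$ for $i\ne j$.
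- **(W) Window.** Every client participates at least once in any $T$ consecutive rounds.

Model (S) includes independent participation. It also includes uniform sampling of $s$ clients without replacement, for which $q=s/n$.

## 4 FeDEQ-D: Algorithm Design

### 4.1 Learning the Global Representation via Damped Consensus

We group rounds into *steps*. Under (S), a step consists of $\tau=\lceil1/(q\sqrt n)\rceil$ rounds. Under (W), it consists of $\tau=T$ rounds. Let $S^t$ be the set of clients seen during step $t$, and put $\pi_i=\Pr(i\in S^t)$ and $\pi=\min_i\pi_i$. Under (W), $\pi_i=1$. Under (S),
$$\pi_i=1-(1-q_i)^\tau\ge1-e^{-1/\sqrt n}\ge\frac1{2\sqrt n}. \tag{4}$$

Client $i$ stores $a_i$, its last reported disagreement with the server. A disagreement $D$ is charged the penalty
$$\Pi(D,a_i)=\frac\rho2\|D\|^2+\frac\rho2\|D-a_i\|^2 .$$
The second term is the damping. The multiplier $\lambda_i$ is the gradient of $\Pi$ at a look-ahead value of $D$. The server and the clients carry velocities $p$ and $p_i$ of norm at most $h$. We write $\operatorname{clip}$ for projection onto the ball of radius $h$.

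**Algorithm 1 (FeDEQ-D).** *Parameters:* $H$ epochs of $m$ steps, $r=\delta/7$, $\rho=G/r$, $h=r/m$, $K=m^3$.

Initialize $\theta_i=\theta=\theta^0$, $w_i=w_i^0$, and $p=0$, $p_i=0$, $a_i=0$. For $t=0,\dots,Hm-1$:

1. Each client sets $D_i=\theta_i+p_i^\theta-\theta-p$, $\ b_i=D_i-a_i$, and $\lambda_i=\rho(a_i+2b_i)$.
2. Clients in $S^t$ upload $b_i$. The server, which stores $\bar a=\frac1n\sum_ia_i$, forms
$$\tilde\lambda=\rho\bar a+\frac{2\rho}n\sum_{i\in S^t}\frac{b_i}{\pi_i}.$$
3. Clients in $S^t$ set $a_i\leftarrow D_i$. The server adds $\frac1n\sum_{i\in S^t}b_i$ to $\bar a$.
4. The server sets $p\leftarrow\operatorname{clip}(p+\tilde\lambda/(264\rho))$ and then $\theta\leftarrow\theta+p$.
5. Each client sets $(x_i,p_i)\leftarrow\mathrm{Local}(x_i,p_i,\lambda_i)$.

*Output:* choose an epoch uniformly at random. Return the values $\hat\theta,\hat w_i$ of $\theta,w_i$ at its start, and the averages $\hat\lambda_i$ of $\lambda_i$ over it.

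**Absent clients do no work.** Lines 1 and 5 depend on other parties only through the server's velocities. An absent client postpones these lines. When it next participates, it downloads the velocities it missed, performs the postponed updates, and uploads one vector. It obtains its final head by the same catch-up. The iterates are unchanged, so we analyze the algorithm as displayed.

### 4.2 Personalization through Clipped Local Updates

The routine $\mathrm{Local}(x,p,\lambda)$ updates the local representation and the head together. Let $\omega_k=\frac{2k}{K(K+1)}$, $y_0=x$ and $\bar g_0=0$. For $k=1,\dots,K$:

1. Set $u_k=\operatorname{clip}\big(p-(\bar g_{k-1}+\lambda)/(8\rho)\big)$ and $y_k=y_{k-1}+\omega_ku_k$.
2. Draw a uniform point of the segment $[y_{k-1},y_k]$ and add an independent uniform vector from the ball of radius $r$. Query a stochastic gradient $g_k$ there.
3. Set $\bar g_k=\bar g_{k-1}+\frac2{k+1}(g_k-\bar g_{k-1})$.

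Return $y_K$ and $\operatorname{clip}\big(p-(\bar g_K+\lambda)/(8\rho)\big)$.

### 4.3 Convergence Analysis

**Assumption 4.1.** Each $\mathcal L_i$ is locally Lipschitz, and $\mathcal L(\theta^0,w^0)-\inf\mathcal L\le\Delta$. At almost every $x$ within distance $30\Delta/\epsilon$ of $x_i^0$, a query returns a fresh random vector $g$ with $\mathbb Eg=\nabla\mathcal L_i(x)$ and $\mathbb E\|g\|^2\le G^2$. The accuracies satisfy $0<\epsilon\le G$ and $0<\delta\le\Delta/G$.

In particular, $\mathcal L_i$ is $G$-Lipschitz on that ball. The hypotheses of [1] imply Assumption 4.1 for small $\delta$, with exact gradients and $G=\epsilon+\max_i\|\nabla\mathcal L_i(x_i^0)\|+30L\Delta/\epsilon$.

We choose
$$H=\Big\lceil\frac{84\Delta}{\delta\epsilon}\Big\rceil,\qquad m=\Big\lceil\max\Big\{64\sqrt{G/\epsilon},\ 8/\pi\Big\}\Big\rceil. \tag{5}$$
Each party moves at most $h$ per step. All points used below therefore lie within $2Hr+\delta<30\Delta/\epsilon$ of $x_i^0$.

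Let $f_i(x)$ be the average of $\mathcal L_i$ over the ball of radius $r$ about $x$. Then $f_i$ is $C^1$, its gradient is the corresponding average of $\nabla\mathcal L_i$, and $|f_i-\mathcal L_i|\le Gr$ at the iterates. Define
$$\Phi^t=\frac1n\sum_i\big[f_i(x_i^t)+\Pi(\theta_i^t-\theta^t,a_i^t)\big],\qquad V^t=\frac\rho n\sum_i\pi_i\|b_i^t\|^2 .$$
Since $\frac\rho2\|D\|^2-G\|D\|\ge-Gr/2$, we have $\Phi^t\ge\inf\mathcal L-\frac32Gr$. Also $\Phi^0\le\mathcal L(\theta^0,w^0)+Gr$. Hence
$$\Phi^0-\Phi^t\le\Delta+\tfrac52Gr\le2\Delta. \tag{6}$$

We measure progress using
$$\Psi_\mu(g;p)=\min_{\|u\|\le h}\Big\{\langle g,u\rangle+\frac\mu2\|u-p\|^2\Big\}.$$
This function is concave in $g$. Its gradient is the minimizer $\operatorname{clip}(p-g/\mu)$, which is $1/\mu$-Lipschitz in $g$.

**Lemma 4.2 (Telescoping the velocities).** *Suppose $\|p^t\|\le h$ and $p^{t+1}=\operatorname{clip}(p^t-g^t/\mu)$ on an interval $I$ of steps. Then*
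$$\sum_{t\in I}\Psi_\mu(g^t;p^t)\le-h\Big\|\sum_{t\in I}g^t\Big\|+2\mu h^2 .$$

*Proof.* By strong convexity, every $\|u\|\le h$ satisfies
$$\Psi_\mu(g^t;p^t)\le\langle g^t,u\rangle+\tfrac\mu2\|u-p^t\|^2-\tfrac\mu2\|u-p^{t+1}\|^2.$$
Sum over $I$ and take $u$ of norm $h$ opposite to $\sum_tg^t$. ∎

**Lemma 4.3 (Progress of the local solver).** *Let $v=y_K-x$ be the displacement in a call $\mathrm{Local}(x,p,\lambda)$ by client $i$. Conditionally on the inputs,*
$$\mathbb E\big[f_i(x+v)-f_i(x)+\langle\lambda,v\rangle+4\rho\|v-p\|^2\big]\le\mathbb E\,\Psi_{8\rho}(\bar g_K+\lambda;p)+\frac{G^2}{\rho K}.$$

*Proof.* Put $\psi(u)=\langle\lambda,u\rangle+4\rho\|u-p\|^2$, $\ \Psi(g)=\Psi_{8\rho}(g+\lambda;p)$ and $A_k=\sum_{j\le k}\omega_j$. Then $A_0=0$, $A_K=1$ and $\omega_k/A_k=2/(k+1)$.

We have $\nabla\Psi(\bar g_{k-1})=u_k$ and $\Psi(\bar g_{k-1})=\langle\bar g_{k-1},u_k\rangle+\psi(u_k)$. Smoothness of $\Psi$ therefore gives
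$$A_k\Psi(\bar g_k)\ge A_{k-1}\Psi(\bar g_{k-1})+\omega_k\big[\langle g_k,u_k\rangle+\psi(u_k)\big]-\frac{\omega_k^2}{16\rho A_k}\|g_k-\bar g_{k-1}\|^2 .$$

Sum over $k$. Since $\omega_k^2/A_k\le4/K^2$ and $\mathbb E\|g_k-\bar g_{k-1}\|^2\le4G^2$, the error terms total at most $G^2/(\rho K)$ in expectation. Jensen's inequality gives $\sum_k\omega_k\psi(u_k)\ge\psi(v)$.

Finally, each query point has a density, so the oracle assumption applies almost surely. Integrating $\nabla f_i$ along the segment gives $\mathbb E\langle g_k,\omega_ku_k\rangle=\mathbb E[f_i(y_k)-f_i(y_{k-1})]$, which telescopes. ∎

Let $\bar g_i^t$ be the vector $\bar g_K$ computed by client $i$ in step $t$. Put $\bar\lambda^t=\frac1n\sum_i\lambda_i^t$ and $\xi^t=\tilde\lambda^t-\bar\lambda^t$.

**Lemma 4.4 (Damping pays for sampling).** *Conditionally on the steps before $t$, we have $\mathbb E\xi^t=0$ and $\mathbb E\|\xi^t\|^2\le32\rho V^t$. Moreover,*
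$$\mathbb E[\Phi^{t+1}-\Phi^t]\le\mathbb E\Big[\frac1n\sum_i\Psi_{8\rho}(\bar g_i^t+\lambda_i^t;p_i^t)+\Psi_{264\rho}(-\tilde\lambda^t;p^t)-\frac3{16}V^t\Big]+\frac{G^2}{\rho K}.$$

*Proof.* Drop the index $t$ and mark updated values by $+$. The vectors $b_i$ and $\lambda_i$ are determined before $S^t$ is drawn. Let $I_i$ be the indicator of $i\in S^t$.

**Bounding the variance.** We have $\xi=\frac{2\rho}n\sum_i(I_i/\pi_i-1)b_i$, which has mean zero. Under (W) it vanishes.

Under (S), for $i\ne j$,
$$\Pr(I_i=I_j=0)\le[(1-q_i)(1-q_j)]^\tau.$$
So the covariance matrix $\Sigma$ of the $I_i$ has nonpositive off-diagonal entries. For any real vector $y$, it follows that
$$y^\top\Sigma y\le2\sum_i\Sigma_{ii}y_i^2-|y|^\top\Sigma|y|\le2\sum_i\pi_iy_i^2.$$
Apply this to each coordinate of $(b_i/\pi_i)_i$. By (4), $1/(n\pi_i)\le4\pi_i$, so
$$\mathbb E\|\xi\|^2\le\frac{8\rho^2}{n^2}\sum_i\frac{\|b_i\|^2}{\pi_i}\le32\rho V .$$

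**Bounding the change in the penalty.** Let $v_i=x_i^+-x_i$ and $e_i=(v_i-p_i)^\theta-(p^+-p)$. Then $\theta_i^+-\theta^+=D_i+e_i$. The quadratic $\Pi(\cdot,a_i)$ has Hessian $2\rho I$ and gradient $\lambda_i$ at $D_i$. Expanding both values about $D_i$ gives
$$\Pi(\theta_i^+-\theta^+,a_i)-\Pi(\theta_i-\theta,a_i)\le\langle\lambda_i,v_i^\theta-p^+\rangle+\rho\|e_i\|^2 .$$

If $I_i=1$, replacing $a_i$ by $D_i$ changes the penalty by a further
$$\tfrac\rho2\big(\|e_i\|^2-\|b_i+e_i\|^2\big)\le\rho\|e_i\|^2-\tfrac\rho4\|b_i\|^2 .$$
Since $\|e_i\|^2\le2\|v_i-p_i\|^2+2\|p^+-p\|^2$, the total change is at most
$$\big[\langle\lambda_i,v_i\rangle+4\rho\|v_i-p_i\|^2\big]+\big[-\langle\lambda_i,p^+\rangle+4\rho\|p^+-p\|^2\big]-\tfrac\rho4I_i\|b_i\|^2. \tag{7}$$

**Bounding the server's term.** Young's inequality gives $\langle\xi,p^+-p\rangle\le128\rho\|p^+-p\|^2+\|\xi\|^2/(512\rho)$. So the average over $i$ of the second bracket in (7) is at most
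$$-\langle\tilde\lambda,p^+\rangle+132\rho\|p^+-p\|^2+\langle\xi,p\rangle+\frac{\|\xi\|^2}{512\rho}.$$
The first two terms equal $\Psi_{264\rho}(-\tilde\lambda;p)$. The third has mean zero, and the fourth has mean at most $V/16$.

**Combining the bounds.** The last term of (7), averaged over $i$, has mean $-V/4$. Add $f_i(x_i^+)-f_i(x_i)$ to the first bracket and apply Lemma 4.3. ∎

**Remark 4.5.** The true gradients may jump arbitrarily between two reports. The proof never compares them. It uses only the decrease in the damping term at each report, which is proportional to the same quantity $\|b_i\|^2$ that controls the variance.

**Theorem 4.6 (Round complexity of FeDEQ-D).** *Under Assumption 4.1 and with the parameters (5), the output satisfies $\mathbb E\,\mathcal R_\delta(\hat\theta,\hat w,\hat\lambda)\le\epsilon$. The number of rounds is*
$$O\Big(\Big(1+\frac1{q\sqrt n}\Big)R_0+\frac{\Delta}{q\delta\epsilon}\Big)\ \text{ under (S)},\qquad O(TR_0)\ \text{ under (W)}.$$
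*If $\epsilon\le G/n$, the term $\Delta/(q\delta\epsilon)$ can be dropped. In that case each client makes $O(\Delta G^2\delta^{-1}\epsilon^{-3})$ gradient queries and downloads $O(R_0)$ vectors in total.*

*Proof.* Fix an epoch $I=\{t_0,\dots,t_0+m-1\}$. Let $\hat g_i,\hat\lambda_i,\hat b_i,\hat D_i$ be the averages of $\bar g_i^t,\lambda_i^t,b_i^t,D_i^t$ over $I$. Let $\gamma_i$ be $\hat g_i$ with each stochastic gradient replaced by the true gradient at its query point. Thus $\gamma_i$ is a convex combination of true gradients, and $\|\gamma_i\|\le G$. Define
$$Z_I=\frac1n\sum_i\|\gamma_i+\hat\lambda_i\|+\Big\|\frac1n\sum_i\hat\lambda_i\Big\|+\frac1{8r}\sum_{t\in I}V^t .$$

**Bounding $Z_I$.** The $\xi^t$ are martingale differences, so Young's inequality and Lemma 4.4 give
$$h\,\mathbb E\Big\|\sum_{t\in I}\xi^t\Big\|\le128\rho h^2+\frac1{16}\sum_{t\in I}\mathbb EV^t .$$
The gradient errors are also martingale differences, and $\sum_k\omega_k^2\le2/K$. Hence
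$$\mathbb E\|\hat g_i-\gamma_i\|\le G\sqrt{2/(mK)}\le2G/m^2.$$

Sum Lemma 4.4 over $I$, and apply Lemma 4.2 to each client and to the server. Insert the two bounds above and divide by $mh=r$. Since $\rho h^2/r=mG^2/(\rho Kr)=G/m^2$, we obtain
$$\mathbb EZ_I\le\frac{\mathbb E[\Phi^{t_0}-\Phi^{t_0+m}]}r+(16+528+128+1+2)\frac G{m^2}. \tag{8}$$

**Bounding the residual by $3Z_I$.** Let $d_i=\operatorname{dist}(-\hat\lambda_i,\partial_\delta\mathcal L_i(\theta^{t_0},w_i^{t_0}))$. We always have $d_i\le\|\hat\lambda_i\|+G$. There are three cases.

- If $\|\hat\lambda_i\|>2G$, then $d_i\le3(\|\hat\lambda_i\|-G)\le3\|\gamma_i+\hat\lambda_i\|$.
- If $\|\hat\lambda_i\|\le2G$ and $\|\hat b_i\|>r$, then Jensen's inequality and $1/m\le\pi_i/8$ give
$$d_i\le3G\le\frac{3\rho}r\|\hat b_i\|^2\le\frac{3\rho\pi_i}{8r}\sum_{t\in I}\|b_i^t\|^2.$$
- Otherwise $\|\hat D_i\|=\|\hat\lambda_i/\rho-\hat b_i\|\le3r$. Every $D_i^t$ with $t\in I$ lies within $2r$ of $\theta_i^{t_0}-\theta^{t_0}$, so $\|\theta_i^{t_0}-\theta^{t_0}\|\le5r$. The client's query points lie within $2r$ of $x_i^{t_0}$, hence within $7r=\delta$ of $(\theta^{t_0},w_i^{t_0})$. Thus $\gamma_i$ belongs to the Goldstein subdifferential, and $d_i\le\|\gamma_i+\hat\lambda_i\|$.

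Averaging over clients shows that this epoch's residual is at most $3Z_I$.

**Combining the epochs.** Average (8) over the $H$ epochs and use (5) and (6):
$$\mathbb E\mathcal R_\delta\le\frac{42\Delta}{H\delta}+\frac{2025\,G}{m^2}\le\epsilon .$$

The algorithm uses $Hm\tau$ rounds. Under (S), $q\tau\le2$, so $\pi\ge1-e^{-q\tau}\ge q\tau/3$. Therefore $m\tau=O(\tau\sqrt{G/\epsilon}+1/q)$. Under (W), $\pi=1$ and $\tau=T$.

If $\epsilon\le G/n$, then (4) gives $m=\lceil64\sqrt{G/\epsilon}\rceil$. Each client makes $Hm^4$ queries and downloads $Hm$ velocities. ∎

**Theorem 4.7 (Convergence to KKT points).** *Let the $\mathcal L_i$ be locally Lipschitz and let $\mathcal L$ be bounded below. Suppose the oracle is unbiased almost everywhere, with locally bounded second moment, and assume (S) or (W). For $j=1,2,\dots$, run Algorithm 1 from $(\theta^0,w^0)$ with $\epsilon_j=2^{-j}$, a corresponding bound $G_j\ge\epsilon_j$, and $\delta_j=\min\{2^{-j},\Delta/G_j\}$. Almost surely, every limit point of the outputs satisfies*
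$$-(\lambda_i^*,0)\in\partial\mathcal L_i(\theta^*,w_i^*)\quad\forall i,\qquad\textstyle\sum_i\lambda_i^*=0.$$
*For $C^1$ losses this is (3).*

*Proof.* The expected residuals are summable, so the residuals tend to zero almost surely. Take a convergent subsequence of outputs and any $\eta>0$. By upper semicontinuity and convexity, the Goldstein sets in (2) eventually lie in the $\eta$-neighborhood of $\partial\mathcal L_i(\theta^*,w_i^*)$. Pass to the limit and let $\eta\to0$. ∎

## 5 Lower Bounds

### 5.1 Setup

**Algorithms.** In each round, the server sends arbitrary messages to the participating clients. Each of them queries its own loss adaptively and sends an arbitrary reply. A query returns the exact value, the Clarke subdifferential, and the gradient if it exists. All parties may keep state and share randomness.

We impose one restriction. Some number $Q$, independent of $d$, must bound the number of queries per client per round, the norms of the query points, and the norm of $\hat\theta$. The initial point is $0$. FeDEQ-D belongs to this class.

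**Wires and colors.** Fix integers $M,\ell\ge1$ and $J\ge2$. Put $k=J\ell$ and $N=M(k+1)$. A point $x\in\mathbb R^N$ consists of $M$ *wires* $(x_{j,0},\dots,x_{j,k})$, listed one after another. Define
$$z_{j,l}=x_{j,l}\ \text{ for }l\in\{0,k\},\qquad z_{j,l}=\sqrt k\,x_{j,l}\ \text{ otherwise}.$$
For $1\le l\le k$, the *link* $(j,l)$ has *stretch* $z_{j,l}-z_{j,l-1}$.

Divide each wire into $\ell$ consecutive blocks of $J$ links. Color the links so that each block uses each of the colors $1,\dots,J$ once. Coordinate $(j,l)$ receives the color of link $(j,l)$, and coordinate $(j,0)$ receives color $0$.

**Hard functions.** Let $W_c(x)$ be the Euclidean norm of the stretches of color $c$. Let $P_c(x)$ be the same norm after each stretch $t$ is replaced by $(|t|-N^{-3})_+$. The linear map from $x$ to all stretches has norm at most $2\sqrt k$. Thus $P_c$ is convex and $2\sqrt k$-Lipschitz, and
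$$W_c-N^{-5/2}\le P_c\le W_c. \tag{9}$$

Put $\Gamma_1=8$, and $\Gamma_j=8\min\{(z_{j-1,k}-1)_+,1\}$ for $j\ge2$. Put $\sigma_j=(z_{j,0}-\max\{z_{j,k},4\})_+$. Define
$$F_0=-\sum_{j=1}^M\min\{z_{j,0}+1,\Gamma_j\}-\sqrt J\,k\,\|\sigma\|,\qquad F_c=8k^{3/2}P_c\quad(1\le c\le J).$$
The first term of $F_0$ is nonincreasing in every coordinate, and $\|\sigma\|$ is $\sqrt2$-Lipschitz. We write $x_{\le i}$ for $x$ with all coordinates after the $i$th set to zero.

### 5.2 Main Results

**Lemma 5.1 (Size and chain structure).** *Let $\alpha=N^{-3}/(2\sqrt k)$.*

1. *$F_0$ is $(8\sqrt M+k^2)$-Lipschitz, and each other $F_c$ is $16k^2$-Lipschitz.*
2. *$F=\sum_{c=0}^JF_c$ satisfies $F(0)-\inf F\le8M$.*
3. *Let $0\le c\le J$. If coordinate $i+1$ does not have color $c$, and $|x_l|\le\alpha$ for all $l>i$, then $F_c(x)=F_c(x_{\le i})$.*

*Proof.* (1) The $M$ minima in $F_0$ are $8$-Lipschitz and use disjoint coordinates. Also $\sqrt{2J}\,k\le k^2$. The bound for $F_c$ follows from that for $P_c$.

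(2) We have $\sigma_j\le|z_{j,0}-z_{j,k}|$, and each wire has $\ell$ links of each color. Hence $\|\sigma\|\le\sqrt\ell\sum_cW_c$. By (9),
$$\sqrt J\,k\|\sigma\|\le k^{3/2}\sum_cW_c\le k^{3/2}\sum_cP_c+1 .$$
Thus $F\ge-8M-1$, while $F(0)=-1$.

(3) Each link, and each minimum with $j\ge2$, couples two consecutive coordinates. The term coupling $i$ and $i+1$ does not occur in $F_c$. Terms lying wholly after $i$ vanish at both points. The minimum with $j=1$ is unaffected, because $c=0$ forces $i\ge1$. Finally, $\sigma_j$ is unchanged when a small $z_{j,k}$ is set to zero, and it vanishes when $z_{j,0}$ is small. ∎

**Lemma 5.2 (No approximate KKT point before the end).** *If $x_N<3$, there is a vector $v\ne0$ such that*
$$\sum_{c=0}^J\ \sup_{\|y-x\|<1}F_c'(y;v)\le-\frac{\|v\|}{21},$$
*where $F_c'(y;v)$ is the one-sided directional derivative.*

*Proof.* Throughout, $y$ ranges over the open unit ball about $x$.

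**Case 1: $W_c(x)\le10\sqrt k$ for all $c$.** The vector of all stretches at $y$ has norm at most $10\sqrt{Jk}+2\sqrt k\le12\sqrt{Jk}$. Hence $\|\sigma(y)\|\le12\sqrt J\,k$.

Let $j$ be the first wire with $z_{j,k}(x)<3$. On the ball, $\Gamma_j=8$ and $\sigma_j=(z_{j,0}-4)_+$. Let $v$ raise every $z$-coordinate of wire $j$ by $1$, so that $\|v\|\le\sqrt3$. This changes no stretch. On the ball, both terms of $F_0$ are nonincreasing along $v$.

If $z_{j,0}(x)\le6$, the $j$th minimum increases at rate $1$ throughout the ball. Otherwise $\sigma_j(y)>1$, and $\sqrt Jk\|\sigma\|$ increases at rate $\sqrt Jk\,\sigma_j/\|\sigma\|\ge1/12$. In both cases the sum is at most $-1/12\le-\|v\|/21$.

**Case 2: $W:=W_c(x)>10\sqrt k$ for some $c$.** Choose $v$ to cancel the stretches of $x$ of color $c$ and leave all other stretches unchanged. This determines $v$ up to one shift per wire. Choose the shifts so that the smallest $z$-coordinate of $v$ on each wire is $0$.

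Then $v\ge0$. On each wire, its $z$-coordinates are at most $\sqrt\ell$ times the norm of the stretches of color $c$ on that wire. Hence $\|v\|\le\sqrt{3\ell}\,W$.

The functions $F_{c'}$ with $c'\notin\{0,c\}$ are constant along $v$. Since $P_c(x+v)=0$, convexity and (9) give
$$P_c'(y;v)\le P_c(y+v)-P_c(y)\le2\sqrt k-(W-1-2\sqrt k)\le-W/2 .$$
Since $v\ge0$,
$$F_0'(y;v)\le\sqrt{2J}\,k\|v\|\le\sqrt6\,k^{3/2}W.$$
The sum is therefore at most $(\sqrt6-4)k^{3/2}W\le-\|v\|/21$. ∎

**Theorem 5.3 (Optimality of FeDEQ-D).** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $\delta\le\Delta/G$ and $\epsilon\le G^2\delta/\Delta$. Fix $Q$ and let $d$ be sufficiently large. Suppose an algorithm guarantees $\mathbb E\mathcal R_\delta\le\epsilon$ after $R$ rounds for all $G$-Lipschitz losses with gap at most $\Delta$.*

- *(a) Under any sampling law (S), if $\epsilon\le c_0G/n$, then $R\ge c_0\big(1+\frac1{q\sqrt n}\big)R_0$.*
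- *(b) If the server adaptively chooses $s$ clients per round and $\epsilon\le c_0G/n^3$, then $R\ge c_0(1+\sqrt n/s)R_0$.*
- *(c) If $T\ge2$ equal groups of clients take turns and $\epsilon\le c_0G$, then $R\ge c_0TR_0$.*

*Proof.* **Constructing the losses.** Choose disjoint nonempty client groups $\mathcal G_1,\dots,\mathcal G_J$, and put $\nu=n/\min_c|\mathcal G_c|$. Give a client $i\in\mathcal G_c$ the function $E_i=F_0+\frac n{|\mathcal G_c|}F_c$, and give every other client $E_i=F_0$. Then $\frac1n\sum_iE_i=F$.

Let $U\in\mathbb R^{d\times N}$ have uniformly random orthonormal columns $U_1,\dots,U_N$. Set
$$\mathcal L_i(\theta,w_i)=100\,\epsilon\delta\,E_i\big(U^\top\theta/(2\delta)\big).$$
Take $M=\lfloor10^{-6}\Delta/(\delta\epsilon)\rfloor$, and let $k$ be the largest multiple of $J$ with $1700\,\nu k^2\le G/\epsilon$.

For each choice of groups below, a small $c_0$ ensures $k\ge J$ and $M\ge32$. Hence
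$$Mk=\Theta(R_0/\sqrt\nu). \tag{10}$$
By Lemma 5.1, the gap is at most $800M\epsilon\delta\le\Delta$. The Lipschitz constants are at most
$$50\epsilon(8\sqrt M+17\nu k^2)\le0.4G+0.5G.$$

Suppose $\langle U_N,\hat\theta\rangle/(2\delta)<3$. The directional bounds of Lemma 5.2 pass to limits and convex combinations of gradients. So every choice of $g_i\in\partial_\delta\mathcal L_i(\hat\theta,w_i)$ has $\|\frac1n\sum_ig_i^\theta\|\ge50\epsilon/21$. By the triangle inequality,
$$\mathcal R_\delta(\hat\theta,w,\lambda)>2\epsilon\quad\text{for all }w,\lambda. \tag{11}$$

**Limiting the information revealed.** We define a simulated run with a *level*, initially $0$. Consider a round that starts at level $i$. A participating client's level is the largest $i'\ge i$ such that coordinates $i+1,\dots,i'$ all have color $0$ or that client's color. Its queries are answered using its loss with $U^\top\theta$ truncated after coordinate $i'$. The next round starts at the largest level reached so far, and the output is assigned the final level.

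Condition on all randomness except $U$. The event that a given query or the output has level $i'$ is determined by $U_1,\dots,U_{i'}$. On that event, so is its point $\theta$. For $l>i'$, the column $U_l$ is conditionally uniform on the unit sphere orthogonal to those columns. By Markov's inequality, $|\langle U_l,\theta\rangle|\ge2\delta\alpha$ then has probability at most
$$\frac{Q^2}{4\delta^2\alpha^2(d-N)}.$$

There are at most $RnQ+1$ points. For large $d$, a union bound shows that none of these events occurs with probability at least $3/4$. In that case, Lemma 5.1(3) shows that the simulated and true losses agree near every query point. The two runs then coincide.

Suppose the simulated level stays below $N$ with probability at least $3/4$. Then (11) holds in the true run with probability at least $1/2$. Some fixed instance therefore has $\mathbb E\mathcal R_\delta>\epsilon$, a contradiction. It remains to bound the time needed to pass all $Mk$ links.

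**The bound $R=\Omega(R_0)$.** Take $J=2$, alternate the two colors, and split the clients as evenly as possible, so that $\nu\le3$. A round passes at most one link, whoever participates. Thus $R\ge Mk=\Omega(R_0)$ in all three settings.

**Part (a).** Keep the alternating colors. Let $\mathcal G_1$ consist of one client with $q_i=q$, and let $\mathcal G_2$ consist of one other client. Then $\nu=n$. Reaching level $N$ requires the first client to participate at least $Mk/2$ times. By Markov's inequality, this has probability at most $2qR/(Mk)$. Therefore
$$R\ge\frac{Mk}{8q}=\Omega\Big(\frac{R_0}{q\sqrt n}\Big).$$

**Part (b).** Take $J=n$ and $\mathcal G_c=\{c\}$, so that $\nu=n$. Color the blocks by independent uniform permutations. Condition on $U$ and on the algorithm's randomness.

Selecting client $c$ amounts to guessing that the next unpassed link has color $c$. After a correct guess, that client automatically guesses the following link. Three consecutive links never share a color, so a round makes at most $s+2\le3s$ guesses. The simulated answers depend on the coloring only through the outcomes of these guesses. After round $R$, continue guessing by any rule that eventually passes every link.

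Call a link *early* if it is among the first $\lceil n/2\rceil$ of its block. There are $N'\ge Mk/2\ge16$ early links. When an early link is reached, its color is conditionally uniform over more than $n/2$ possibilities. It therefore costs more than $n/4$ guesses with conditional probability at least $1/2$.

The number of such costly links stochastically dominates $\mathrm{Bin}(N',1/2)$. By Chebyshev's inequality, it exceeds $N'/4$ with probability at least $3/4$. Passing all links then takes more than $N'n/16\ge Mkn/32$ guesses. Therefore
$$R\ge\frac{Mkn}{96s}=\Omega\Big(\frac{\sqrt n}sR_0\Big).$$

**Part (c).** Use two alternating colors. Let $\mathcal G_1$ be the union of the first $\lfloor T/2\rfloor$ groups, and let $\mathcal G_2$ contain the remaining clients. Then $\nu\le3$. A full cycle of $T$ rounds passes at most two links, so $R\ge T(Mk/2-1)=\Omega(TR_0)$. ∎

## 6 Conclusion

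For the consensus problem of FeDEQ with Lipschitz losses and small $\epsilon$, the dimension-free round complexity is $\Theta((1+\sqrt n/s)R_0)$ under uniform sampling. It is $\Theta(TR_0)$ in the worst case under the window assumption of [1]. FeDEQ-D attains both bounds, and its restarted version has only KKT limit points, without any smoothness.

Sampling reduces participations and uploads, but each client's total download and computation remain of the same order as under full participation. Like the theorem of [1], our analysis does not cover the bias of Jacobian-free backpropagation. The optimal complexity outside the accuracy ranges of Theorem 5.3 is not settled here.
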